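\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
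\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\hatR}{\hat R}
\newcommand{\tilR}{\tilde R}
\newcommand{\btau}{\bar\tau}

\title{Sharp Generalization Bounds on Multi-Kernel Learning\\ with Mixed Datasets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove margin bounds, with matching lower bounds, for learning an $L_q$-constrained combination of $m$ kernels from $n$ samples produced by a pool of Markov chains. For convex combinations, normalized margin $\delta$ and stationary chains, the worst-case estimation error has order $\sqrt{\btau\log(e+m\delta^2)/(\delta^2n)}$, where $\btau$ is the average relaxation time of the pool. We also find the optimal dependence on the risk of the classifier, which gives rates of order $\log n/n$ when the empirical margin error vanishes. The bounds improve the known ones even for i.i.d.\ datasets. The lower bounds show that dependence among samples multiplies the kernel complexity, so that an earlier bound in which it enters only additively cannot hold.
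\end{abstract}

\section{Introduction}

A kernel classifier is a linear rule in the feature space of a kernel, and a poor choice of kernel can make an easy task hard. In multiple kernel learning (MKL) the training data are used to make this choice. The learner receives $m$ base kernels and fits a non-negative combination of them together with the classifier \cite{Lanckriet}. The statistical question is how many extra samples this freedom costs.

For i.i.d.\ data, convex combinations and normalized margin $\delta$, two kinds of answer are known. Srebro and Ben-David \cite{SB} bounded the estimation error by $\sqrt{(m+\delta^{-2})/n}$ up to logarithmic factors. Cortes, Mohri and Rostamizadeh \cite{CMR} obtained $O(\sqrt{\log m/(\delta^2n)})$ and also treated $L_q$ constraints. A bound that is additive in $\log m$ and $\delta^{-2}$ was stated in \cite{HS} and corrected to a multiplicative one in \cite{HSM}. Faster rates are available under spectral assumptions on the kernels \cite{KB}, or for small empirical margin error at the price of several factors of $\log n$ \cite{SST}. Larsen and Schalburg found the right dependence on the empirical margin error in two special cases of MKL, namely halfspaces \cite{LS1} and voting classifiers over a finite base class \cite{LS2}. The corresponding lower bounds come from \cite{GKLMN,GKL1,GKL2}. H{\o}gsgaard \cite{Hog} has since treated votes over a VC class when the empirical margin error is zero.

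Less is known for dependent data. Mohri and Rostamizadeh \cite{MR} derived margin bounds for $\beta$-mixing sequences by blocking. Along these lines, Habib and Shihab \cite{HabS} obtained the rate $\sqrt{\tau\log n\log m/(\delta^2n)}$ for voting classifiers under geometric mixing with time scale $\tau$. They removed the factor $\log n$ for a classifier fixed in advance. PAC-Bayesian bounds in terms of the pseudo spectral gap of a Markov chain were given in \cite{KA}. The closest work to ours is that of Truong \cite{Truong}, who introduced MKL with \emph{mixed datasets}. Such a dataset interleaves the outputs of several Markov chains, as when one center collects the readings of many sensors. The main theorem of \cite{Truong} adds terms of order $\sqrt{\tau_{\min}/n}$ to the i.i.d.\ bound, where $\tau_{\min}$ aggregates the mixing times and grows with the number of chains.

In this work we determine the margin bound for mixed datasets up to a universal constant (Theorems~\ref{thm:main} and~\ref{thm:lower}). The factor $\log m$ is reduced to $\log(e+m\delta^2)$, the bound shrinks with the risk of the classifier, and $\tau_{\min}$ is replaced by the average relaxation time. Every $L_q$ constraint is covered, and no logarithm is lost to blocking. The relaxation time multiplies the kernel complexity in our bound. We prove that it has to, so our result also corrects the main theorem of \cite{Truong} (Remark~\ref{rem:false}). The proof avoids symmetrization. It approximates a classifier by a sequence of increasingly accurate random functions, and revises the decision at a point only when a later approximation clearly contradicts it.

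\section{Preliminaries}

\subsection{Problem settings}

Let $\calX$ be a Polish space, $\calZ=\calX\times\{\pm1\}$ and $[n]=\{1,\dots,n\}$. The base kernels are $K_j(x,x')=\langle\Phi_j(x),\Phi_j(x')\rangle$, $j\in[m]$, where $\Phi_j:\calX\to\ell_2$ is measurable and $K_j(x,x)\le\kappa^2$. Fix $B>0$ and $q,r\in[1,\infty]$ with $1/q+1/r=1$. The kernel family is
\[
\calK_m^q:=\Big\{K_\eta=\sum_{j=1}^m\eta_jK_j:\ \eta\ge0,\ \|\eta\|_q=1\Big\}.
\]
The hypothesis class is the union of the balls of radius $B$ in the associated reproducing kernel Hilbert spaces, that is,
\begin{equation}\label{eq:H}
\calH:=\Big\{x\mapsto\sum_{j=1}^m\sqrt{\eta_j}\,\langle w_j,\Phi_j(x)\rangle:\ \eta\ge0,\ \|\eta\|_q=1,\ \sum_{j=1}^m\|w_j\|^2\le B^2\Big\}.
\end{equation}
Every $f\in\calH$ is bounded in absolute value by $M:=B\kappa\,m^{1/(2r)}$. Convex combinations correspond to $q=1$, $r=\infty$ and $M=B\kappa$.

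The data come from a finite pool $\calP$ of independent Markov chains $(Z_{P,k})_{k\ge1}$ on $\calZ$. Chain $P$ has initial law $\nu_P$ and stationary law $\pi_P$. Let $J_1,\dots,J_n$ be independent $\calP$-valued indices, independent of the chains. The sample $Z_i=(X_i,Y_i)$ is the first unused state of chain $J_i$. Put
\[
n_P:=|\{i:J_i=P\}|,\qquad \mu_P:=\bbE[n_P]/n .
\]
This contains the model of \cite{Truong}, whether the indices are i.i.d.\ with law $\mu$ or deterministic with $n_P=\mu_Pn$. We call the dataset \emph{stationary} if $\nu_P=\pi_P$ for all $P$.

With $R_P(f):=\pi_P\{(x,y):yf(x)\le0\}$, the risk, the empirical margin error and the estimation error are
\[
R(f):=\sum_{P\in\calP}\mu_PR_P(f),\qquad
\hatR_\delta(f):=\frac1n\sum_{i=1}^n\bone\{Y_if(X_i)<\delta\},\qquad
\calE_\delta(f):=R(f)-\hatR_\delta(f).
\]
Only $\delta\le M$ is of interest, since $\hatR_\delta(f)=1$ for larger $\delta$.

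\subsection{Mathematical Backgrounds}

Let $\bP$ be the transition operator of chain $P$ on $L_2(\pi_P)$, and let $\bE_P$ be the projection onto the constants. The \emph{relaxation time} and the \emph{burn-in time} of the chain are
\begin{align*}
\tau_P&:=\min\big\{k\ge1:\ \|\bP^k-\bE_P\|_{L_2(\pi_P)\to L_2(\pi_P)}\le1/2\big\},\\
b_P&:=\inf\big\{b>0:\ \dtv(\mathrm{law}(Z_{P,k}),\pi_P)\le2e^{-k/b}\text{ for all }k\ge1\big\}.
\end{align*}
We assume $\tau_P<\infty$. Neither reversibility nor uniform ergodicity is needed. A stationary chain has $b_P=0$, and an i.i.d.\ sequence has in addition $\tau_P=1$.

The results of \cite{Truong} use two other parameters, both taken from \cite{Paulin}. One is the pseudo spectral gap $\gamma_{\mathrm{ps},P}:=\sup_{k\ge1}(1-\|\bP^k-\bE_P\|^2)/k$. For the other, let $t_P(\eps)$ be the least $t\ge1$ with $\sup_{z,z'}\dtv(P^t(z,\cdot),P^t(z',\cdot))\le\eps$, and set
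\[
\tau_{\min,P}:=\inf_{0\le\eps<1}t_P(\eps)\Big(\frac{2-\eps}{1-\eps}\Big)^2,\qquad
\tau_{\min}:=\Big(\sum_{P\in\calP}\sqrt{\mu_P\tau_{\min,P}}\Big)^2 .
\]
The following comparisons are standard, and Appendix~\ref{app:times} gives the proof.

\begin{lemma}\label{lem:times}
We have $\tau_P\le3/\gamma_{\mathrm{ps},P}$ and $\max\{\tau_P,b_P\}\le\tau_{\min,P}$. If $\nu_P\ll\pi_P$, then also $b_P\le3\tau_P\log\big(2+\|d\nu_P/d\pi_P-1\|_2\big)$.
\end{lemma}

We use two classical facts. The first is the Donsker--Varadhan inequality: for probability measures $\Theta,\Pi$ and bounded measurable $F$,
\begin{equation}\label{eq:DV}
\int F\,d\Theta\le\KL(\Theta\|\Pi)+\log\int e^F\,d\Pi .
\end{equation}
The second is the maximal coupling theorem \cite{Goldstein}. Two Markov chains $(Z_k)$ and $(Z'_k)$ on a Polish space with the same transition kernel can be coupled so that, for all $k$,
\begin{equation}\label{eq:coupling}
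\bbP(Z_l\ne Z_l'\text{ for some }l\ge k)=\dtv\big(\mathrm{law}(Z_k),\mathrm{law}(Z_k')\big).
\end{equation}

\subsection{Notations}

Logarithms are natural. The letters $c,C$ denote positive universal constants, and $a\asymp b$ means $cb\le a\le Cb$. For a function $g$ on $\calZ$ we write $\pi_Pg=\int g\,d\pi_P$, $\pi g=\sum_P\mu_P\pi_Pg$ and $\hat\pi g=\frac1n\sum_ig(Z_i)$. Let
\[
\btau:=\sum_{P\in\calP}\mu_P\tau_P,\qquad \tau_{\max}:=\max_{P\in\calP}\tau_P,\qquad
\tilR(f):=\frac1{\btau}\sum_{P\in\calP}\mu_P\tau_PR_P(f).
\]
Thus $\tilR(f)\in[0,1]$ is the risk with each chain reweighted by its relaxation time. It equals $R(f)$ when all $\tau_P$ coincide. The complexity of $\calH$ at margin $\delta$ and risk level $\rho\in(0,1]$ is
\begin{equation}\label{eq:D}
D_\delta(\rho):=\Psi\Big(\frac{M^2}{\delta^2}\log\frac e\rho\Big),\qquad\text{where}\quad
\Psi(v):=v\,\min\Big\{r,\ \log\Big(e+\frac mv\Big)\Big\}.
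\end{equation}
The function $\Psi$ is increasing, $\Psi(v)\ge v$, and $\Psi(av)\le a\Psi(v)$ for $a\ge1$. Moreover $D_\delta(\rho)$ is non-increasing in $\rho$, while $\rho D_\delta(\rho)$ is non-decreasing. We give the latter product the value $0$ at $\rho=0$.

\section{Main Results}

The upper bound has three ingredients: a concentration inequality for mixed datasets, a randomized approximation of $\calH$, and a chaining argument. We begin with concentration. For $\theta>0$, let $\calP_\theta:=\{P:8\theta\tau_P\le1\}$ be the set of chains that are fast at scale $\theta$, and define
\[
\Delta_\theta(g):=\sum_{P\in\calP_\theta}\mu_P\pi_Pg-\frac1n\sum_{i:\,J_i\in\calP_\theta}g(Z_i),\qquad
V_\theta(g):=\sum_{P\in\calP_\theta}\mu_P\tau_P\,\pi_P|g| .
\]
For one chain, estimates of the following type are due to Lezaud \cite{Lezaud} and Paulin \cite{Paulin}, and a PAC-Bayesian form appears in \cite{KA}. We give a direct proof for pools.

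\begin{lemma}\label{lem:conc}
Let the dataset be stationary and $\theta,t>0$. Let $(\Omega,\Pi)$ be a probability space and let $(\omega,z)\mapsto g_\omega(z)\in[-1,1]$ be measurable. With probability at least $1-e^{-t}$, all probability measures $\Theta$ on $\Omega$ satisfy
\[
\int\big(\Delta_\theta(g_\omega)-8\theta V_\theta(g_\omega)\big)\,d\Theta(\omega)\le\frac{\KL(\Theta\|\Pi)+t}{n\theta}.
\]
\end{lemma}

\begin{proof}
By Fubini's theorem, Markov's inequality and \eqref{eq:DV}, it suffices to show that each measurable $g:\calZ\to[-1,1]$ satisfies
\begin{equation}\label{eq:mgf}
\bbE\exp\big(n\theta\Delta_\theta(g)\big)\le\exp\big(8n\theta^2V_\theta(g)\big).
\end{equation}
Fix $P\in\calP_\theta$. Put $\bQ=\bP^{\tau_P}$, $h=-\theta\tau_P(g-\pi_Pg)$ and $s^2=\pi_Ph^2$, so that $|h|\le1/4$ and $s^2\le\theta^2\tau_P^2\pi_P|g|$. Write a real $u\in L_2(\pi_P)$ as $a+u_0$ with $a=\pi_Pu$. Then $\bQ u=a+w$ with $\pi_Pw=0$ and $\|w\|\le\|u_0\|/2$. Since $\pi_Pe^{2h}\le1+4s^2$, $|e^{2h}-1|\le3|h|$ and $e^{2h}\le2$,
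\begin{align*}
\|e^h\bQ u\|^2&=a^2\pi_Pe^{2h}+2a\,\pi_P\big((e^{2h}-1)w\big)+\pi_P(e^{2h}w^2)\\
&\le a^2(1+4s^2)+3|a|s\|u_0\|+\tfrac12\|u_0\|^2\ \le\ (1+9s^2)\|u\|^2 .
\end{align*}
Hence the sum of $h$ over $N$ states spaced $\tau_P$ apart has exponential moment $\pi_P((e^h\bQ)^N1)\le e^{5Ns^2}$.

Condition on $J=(J_1,\dots,J_n)$ and split $[n_P]$ into residue classes modulo $\tau_P$. H\"older's inequality with $\tau_P$ equal exponents gives
\[
\bbE\Big[\exp\Big(-\theta\sum_{k\le n_P}g(Z_{P,k})\Big)\,\Big|\,J\Big]\le e^{n_Px_P},\qquad
x_P:=-\theta\pi_Pg+5\theta^2\tau_P\pi_P|g| .
\]
Here $|x_P|\le\frac{13}8\theta\pi_P|g|\le1$, so $x_P^2\le3\theta^2\tau_P\pi_P|g|$. Set $x_P=0$ for $P\notin\calP_\theta$. The chains are independent, the indices are independent, and $e^x\le1+x+x^2$ on $[-1,1]$. Therefore
\[
\bbE\exp\Big(-\theta\sum_{i:\,J_i\in\calP_\theta}g(Z_i)\Big)\le\prod_{i=1}^n\bbE e^{x_{J_i}}\le\exp\Big(n\sum_{P}\mu_P(x_P+x_P^2)\Big),
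\]
which implies \eqref{eq:mgf}.
\end{proof}

Next we approximate hypotheses by random functions. The approximation is required at every point, so it does not depend on the law of the data.

\begin{definition}\label{def:cover}
Let $\calF$ be a class of measurable functions on $\calX$. A \emph{randomized $(a,\eps)$-cover of cost $H$} consists of a probability space $(\Omega,\Pi)$, a measurable map $G:\Omega\times\calX\to\bbR$, and probability measures $(\Theta_f)_{f\in\calF}$ on $\Omega$ such that, for all $f\in\calF$ and $x\in\calX$,
\[
\KL(\Theta_f\|\Pi)\le H,\qquad \Theta_f\{\omega:|G(\omega,x)-f(x)|>a\}\le\eps .
\]
\end{definition}

\begin{lemma}\label{lem:cover}
For $a\in(0,M]$ and $\eps\in(0,1]$, the class $\calH$ has a randomized $(a,\eps)$-cover of cost $15D_a(\eps)$.
\end{lemma}

The proof is in Appendix~\ref{app:cover}. It combines Maurey's sampling argument, used for voting classifiers in \cite{SFBL}, with the Gaussian perturbation of \cite{LST,McA}. The factor $\log(e+m/v)$ comes from counting unordered samples. Such factors are familiar from entropy estimates for finite-dimensional $\ell_1$ balls \cite{Carl}.

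The next proposition turns a sequence of covers into a margin bound for an arbitrary class.

\begin{proposition}\label{prop:chain}
Let the dataset be stationary, $\delta>0$, $\rho\in(0,1]$ and $T\ge1$. Suppose that for every integer $k\ge0$ the class $\calF$ has a randomized $(2^{-k-3}\delta,\,16^{-k}\rho)$-cover of cost $(k+1)4^kT$. Then, with probability at least $1-2e^{-T}$, every $f\in\calF$ with $\tilR(f)\le\rho$ satisfies
\[
\calE_\delta(f)\le1200\sqrt{\btau\rho T/n}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:chain}. The idea of starting from an approximation whose failure probability is comparable to the risk, and letting its errors cancel between sample and population, is due to Larsen and Schalburg \cite{LS1,LS2}. They control the remainder by symmetrization and contraction. We control it by chaining PAC-Bayesian inequalities, a method introduced by Audibert and Bousquet \cite{AB} (see also \cite{CSDD}). The rule \eqref{eq:rule} is what allows the discontinuous margin loss to be chained.

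Lemma~\ref{lem:cover} and Proposition~\ref{prop:chain} yield our main theorem.

\begin{theorem}\label{thm:main}
Let $m\ge1$, $q\in[1,\infty]$ and $\alpha\in(0,1)$. With probability at least $1-\alpha$, for all $f\in\calH$ and all $\delta\in(0,M]$,
\begin{equation}\label{eq:main}
\calE_\delta(f)\le C\sqrt{\frac{\btau\,\tilR(f)}{n}\Big(D_\delta\big(\tilR(f)\big)+\log\frac1\alpha\Big)}+\beta_n,
\end{equation}
where $C$ is a universal constant and
\[
\beta_n:=\frac1n\sum_{P\in\calP}\min\Big\{n_P,\ 2b_P\log\frac6\alpha\Big\}.
\]
\end{theorem}

The term $\beta_n$ accounts for the initial laws. It vanishes for stationary datasets and is $O(1/n)$ when the burn-in times are finite.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume first that the dataset is stationary. For integers $i,j\ge0$ let $\delta_i=2^{-i}M$, $\rho_j=2^{-j}$ and $T_{ij}=2880D_{\delta_i}(\rho_j)+\log(1/\alpha)$. Replacing $(\delta_i,\rho_j)$ by $(2^{-k-3}\delta_i,16^{-k}\rho_j)$ multiplies the argument of $\Psi$ in \eqref{eq:D} by at most $64\cdot4^k(1+3k)\le192(k+1)4^k$. By Lemma~\ref{lem:cover}, Proposition~\ref{prop:chain} therefore applies to $\calH$ with parameters $(\delta_i,\rho_j,T_{ij})$. Since
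\[
D_{\delta_i}(\rho_j)\ge4^i(1+j\log2)\ge(1+i+j)/2,
\]
we have $\sum_{i,j}2e^{-T_{ij}}\le\alpha/2$. So with probability at least $1-\alpha/2$ the conclusion of the proposition holds for all $i,j$.

If $\tilR(f)=0$, then $R(f)=0$ and there is nothing to prove. Otherwise choose $i,j$ with $\delta/2<\delta_i\le\delta$ and $\tilR(f)\le\rho_j<2\tilR(f)$. Then $\calE_\delta(f)\le\calE_{\delta_i}(f)$ and $D_{\delta_i}(\rho_j)\le4D_\delta(\tilR(f))$, which gives \eqref{eq:main} without $\beta_n$.

For general initial laws, couple each chain with a stationary copy as in \eqref{eq:coupling}, independently over $P$ and independently of $J$. Let $U_P$ be the last time at which the two differ, with $U_P=0$ if they never do. The two datasets built from the same indices differ in at most $\sum_P\min\{n_P,U_P\}$ positions. If $b_P=0$, then $U_P=0$. If $0<b_P<\infty$, then $\bbP(U_P>u)\le2e^{-u/b_P}$ for all $u\ge0$, so $\bbE e^{U_P/(2b_P)}\le3$.

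Given $J$, let $\calP'=\{P:0<2b_P\log(6/\alpha)<n_P\}$ and $b=\sum_{P\in\calP'}b_P$. If $\calP'$ is non-empty, Jensen's inequality with weights $b_P/b$ gives $\bbE[\exp(\sum_{P\in\calP'}U_P/(2b))\mid J]\le3$. Hence $\sum_{P\in\calP'}U_P\le2b\log(6/\alpha)$ with probability at least $1-\alpha/2$. On this event the datasets differ in at most $n\beta_n$ positions, so their empirical margin errors differ by at most $\beta_n$ for all $f$ and $\delta$. A union bound finishes the proof.
\end{proof}

The right-hand side of \eqref{eq:main} involves the unknown risk, which can be eliminated in two ways.

\begin{corollary}\label{cor:explicit}
On the event of Theorem~\ref{thm:main}, all $f\in\calH$ and $\delta\in(0,M]$ satisfy
\begin{equation}\label{eq:slow}
\calE_\delta(f)\le C\sqrt{\frac{\btau}{n}\Big(\frac{M^2}{\delta^2}\min\Big\{r,\log\Big(e+\frac{m\delta^2}{M^2}\Big)\Big\}+\log\frac1\alpha\Big)}+\beta_n .
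\end{equation}
With $N:=n/\tau_{\max}$ and $\hatR:=\hatR_\delta(f)$, they also satisfy
\begin{equation}\label{eq:fast}
\calE_\delta(f)\le C\Bigg(\sqrt{\frac{\hatR\,\big(D_\delta(\hatR)+\log\frac1\alpha\big)}{N}}
+\inf_{0<\rho\le1}\Big\{\rho+\frac{D_\delta(\rho)}N\Big\}+\frac{\log\frac1\alpha}N+\beta_n\Bigg).
\end{equation}
\end{corollary}

\begin{proof}
Inequality \eqref{eq:slow} follows from $\tilR(f)\le1$ and the monotonicity of $\rho D_\delta(\rho)$.

For \eqref{eq:fast}, write $R=R(f)$, $\tilR=\tilR(f)$ and $A(\rho)=D_\delta(\rho)+\log(1/\alpha)$, and assume $R>\hatR$. We claim that $\btau\tilR A(\tilR)\le\tau_{\max}RA(R)$. If $\tilR\le R$, this holds because $\rho A(\rho)$ is non-decreasing. If $\tilR>R$, it holds because $\btau\tilR\le\tau_{\max}R$ and $A$ is non-increasing. Thus
\[
R-\hatR\le C\sqrt{RA(R)/N}+\beta_n .
\]
If $R\le4\hatR$, then $RA(R)\le4\hatR A(\hatR)$ and \eqref{eq:fast} follows. If $R\le4\beta_n$, it is immediate. In the remaining case $R\le4C^2A(R)/N$, and for every $\rho$ either $R\le\rho$ or $A(R)\le A(\rho)$.
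\end{proof}

\begin{remark}[I.i.d.\ datasets]
Take $\btau=\tau_{\max}=1$, $\beta_n=0$ and $B=\kappa=1$. For $q=1$ the complexity in \eqref{eq:slow} satisfies
\[
\delta^{-2}\log(e+m\delta^2)\le\min\{\delta^{-2}\log(e+m),\ \delta^{-2}+m\}.
\]
So \eqref{eq:slow} contains the bound of \cite{CMR}, and also the bound of \cite{SB} for convex combinations with all its logarithmic factors removed. It beats both by an unbounded factor when, for example, $m\asymp\delta^{-2}\log(1/\delta)$ and $\delta\to0$. In particular, up to $\delta^{-2}$ kernels can be combined at the cost of a single one. For $q>1$, the first entry of the minimum gives the rate $\sqrt{rm^{1/r}/(\delta^2n)}$ of \cite{CMR}, and the second can be smaller.

For $m=1$, inequality \eqref{eq:fast} gives the halfspace bound of \cite{LS1}. For $q=1$ and $K_j(x,x')=h_j(x)h_j(x')$ with $h_j:\calX\to\{\pm1\}$, it gives the voting bound of \cite{LS2} with $\log m$ reduced to $\log(e+m/v)$, where $v=\delta^{-2}\log(e/\rho)$ at risk level $\rho$. These two logarithms have the same order when $m\ge\max\{2,v^2\}$.
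\end{remark}

We now show that Theorem~\ref{thm:main} is optimal. The number of kernels, the exponent $q$, the margin, the risk level and the relaxation time of each chain can all be prescribed.

\begin{theorem}\label{thm:lower}
There are universal constants $c,C>0$ with the following property. Fix $m,q,B,\kappa$, a margin $\delta\in(0,M/48]$, and $\rho=1/L$ for an integer $L\ge2000$. Fix $n$, a finite set $\calP$, the laws of $J_1,\dots,J_n$, and positive integers $\tau_P\le\mu_Pn/2$. In each of the cases below there are a finite set $\calX$, base kernels with $K_j(x,x)=\kappa^2$, and stationary reversible chains with relaxation times $\tau_P$ such that, with the stated probability, some $f\in\calH$ has $R(f)=\tilR(f)=\rho$ and the stated property.
\begin{enumerate}
\item[(i)] If $n\ge C\tau_{\max}^2D_\delta(\rho)/(\btau\rho)$, then $\calE_\delta(f)\ge c\sqrt{\btau\rho D_\delta(\rho)/n}$ with probability at least $1/3$.
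\item[(ii)] If $0<\alpha\le10^{-3}$ and $n\ge C\tau_{\max}^2\log(1/\alpha)/(\btau\rho)$, then $\calE_\delta(f)\ge c\sqrt{\btau\rho\log(1/\alpha)/n}$ with probability greater than $\alpha$.
\item[(iii)] If $n\sum_P\mu_P/\tau_P\le cD_\delta(\rho)/\rho$, then $\hatR_\delta(f)=0$ with probability at least $1/3$.
\end{enumerate}
If all $\tau_P$ equal $1$, the dataset can be taken i.i.d.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. When all relaxation times equal $\tau$, the conditions in (i) and (iii) are complementary up to constants. The first describes the range in which the complexity term of \eqref{eq:main} is below the trivial bound $\calE_\delta(f)\le\rho$, and in the second the trivial bound is attained. For unequal relaxation times, we claim optimality of \eqref{eq:main} only above the sample sizes in (i) and (ii).

\begin{remark}[Comparison with \cite{Truong}]\label{rem:false}
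For $q=1$ and $m>1$, \cite[Theorem 9]{Truong} states a bound on $\calE_\delta(f)$ of order
\begin{equation}\label{eq:old}
\frac{B\kappa}{\delta}\sqrt{\frac{\log(m/\alpha)}n}+\Big(\sqrt{\log\frac e\alpha}+\log\log\frac2\delta\Big)\sqrt{\frac{\tau_{\min}}n}+B_n,
\end{equation}
where $B_n=\max_P\sqrt{2/(n(1-\lambda_P))}$ for stationary datasets and $\lambda_P=\|\bP-\bE_P\|$. By Lemma~\ref{lem:times}, $\btau\le\tau_{\min}$, and $\btau\le\tau_{\min}/|\calP|$ for identical chains of equal weight. The same lemma gives $\beta_n\le\sqrt{2\log(6/\alpha)\tau_{\min}/n}$ when $n_P=\mu_Pn$. In \eqref{eq:slow} the $\log\log$ term is absent, and the confidence term is not divided by $\delta$.

In one respect \eqref{eq:old} is smaller than our bound: its first term carries no mixing parameter. This cannot be correct. Apply Theorem~\ref{thm:lower}(i) to one chain with $m=2$, $B=\kappa=1$, $L=2000$, an integer relaxation time $\tau=\delta^{-2}$, and large $n$. The chain of Appendix~\ref{app:lower} has $\tau_{\min}\le9\tau$ and $1/(1-\lambda_P)\le2\tau$. So for $\alpha=1/4$, the quantity \eqref{eq:old} is at most $C\delta^{-1}\log\log(2/\delta)/\sqrt n$. Yet some $f$ has $\calE_\delta(f)\ge c\delta^{-2}/\sqrt n$ with probability at least $1/3$, a contradiction for small $\delta$.

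The error lies in \cite[Lemma 18]{Truong}. That lemma asserts, for any process $X$ with an independent copy $X'$, that $\bbE\sup_f|\sum_i(f(X_i)-f(X_i'))|$ is unchanged when the summands are multiplied by independent random signs. If $X_1=\dots=X_n$ is one random sign and $f$ is the identity, this expectation is $n$ without the signs and at most $\sqrt n$ with them.
\end{remark}

\appendix

\section{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

Let $v=M^2a^{-2}\log(e/\eps)\ge1$ and $N=\lceil4v\rceil\le5v$. Put $\phi_j=\Phi_j/\kappa$. For $f$ as in \eqref{eq:H}, let $u_j=w_j/\|w_j\|$ (or $u_j=0$ if $w_j=0$) and $p_j=\sqrt{\eta_j}\,\|w_j\|/(Bm^{1/(2r)})$. Then
\[
f(x)=M\sum_{j=1}^mp_j\langle u_j,\phi_j(x)\rangle .
\]
Define $s$ by $1/s=1/2+1/(2q)=1-1/(2r)$. H\"older's inequality gives $\|(p_j)_{j\in[m]}\|_s\le m^{-1/(2r)}=m^{1/s-1}$, and hence
\begin{equation}\label{eq:p}
\sum_{j=1}^mp_j\le1,\qquad\sum_{j=1}^mp_j(mp_j)^{s-1}\le1 .
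\end{equation}
With $p_0=1-\sum_{j\ge1}p_j$, the vector $p$ is a probability distribution on $\{0,\dots,m\}$.

\emph{Construction.} A point $\omega\in\Omega$ consists of non-negative integers $N_0,\dots,N_m$ with sum $N$ and real sequences $W_1,\dots,W_m$. Set
\[
G(\omega,x):=\frac MN\sum_{j=1}^m\sqrt{N_j}\,\langle W_j,\phi_j(x)\rangle .
\]
Here $\langle W_j,\phi_j(x)\rangle$ is the sum of the coordinatewise products if this series converges, and $0$ otherwise. The map $G$ is measurable.

Under $\Theta_f$ the counts are multinomial with parameters $(N,p)$. Given the counts, all coordinates of $W_1,\dots,W_m$ are independent Gaussians of variance one, and $W_j$ has mean $\sqrt{N_j}\,u_j$. For each $x$ the series then converge almost surely.

Under $\Pi$ all coordinates are standard Gaussians, independent of each other and of the counts. The law of the counts is the equal mixture of two laws: the uniform law on the $\binom{N+m}N$ possible values, and the multinomial law with parameters $(N,p^\circ)$, where $p^\circ=(\frac12,\frac1{2m},\dots,\frac1{2m})$.

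\emph{Accuracy.} Under $\Theta_f$ and given the counts, $G(\omega,x)/M$ is Gaussian with variance at most $1/N$ and mean $N^{-1}\sum_{j\ge1}N_j\langle u_j,\phi_j(x)\rangle$. This mean is an average of $N$ i.i.d.\ variables in $[-1,1]$ with expectation $f(x)/M$. Hoeffding's lemma gives $\bbE\exp(\lambda(G(\omega,x)-f(x))/M)\le e^{\lambda^2/N}$ for all real $\lambda$. Therefore
\[
\Theta_f\{|G(\omega,x)-f(x)|>a\}\le2\exp\Big(-\frac{Na^2}{4M^2}\Big)\le\eps .
\]

\emph{Cost.} By the chain rule, $\KL(\Theta_f\|\Pi)$ is the divergence of the counts plus a Gaussian contribution $\frac12\bbE\sum_{j\ge1}N_j\|u_j\|^2\le N/2$. The divergence of the counts from the uniform law is at most
\[
\log\binom{N+m}N\le N\Big(1+\log\Big(1+\frac mN\Big)\Big)\le2N\log\Big(e+\frac mv\Big).
\]
If $r<\infty$, then $s-1=1/(2r-1)$. By \eqref{eq:p} and $\log x\le x^{s-1}/(e(s-1))$, the divergence from the multinomial law is
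\[
N\,\KL(p\|p^\circ)\le N\Big(\log2+\sum_{j=1}^mp_j\log(mp_j)\Big)\le N\Big(\log2+\frac{2r-1}e\Big)\le2Nr .
\]
The divergence from the mixture exceeds the smaller of these two by at most $\log2\le N/2$. Altogether,
\[
\KL(\Theta_f\|\Pi)\le3N\min\{r,\log(e+m/v)\}\le15\Psi(v)=15D_a(\eps). \tag*{$\square$}
\]

\section{Proof of Proposition~\ref{prop:chain}}\label{app:chain}

For $k\ge0$ put
\[
a_k=2^{-k-3}\delta,\quad\eps_k=16^{-k}\rho,\quad t_k=(k+1)4^kT,\quad
\theta_k=\sqrt{\frac{t_k}{n\btau\eps_k}},\quad\sigma_k=\sqrt{\frac{\btau\eps_kt_k}n}.
\]
Then
\begin{equation}\label{eq:sigma}
\theta_k\btau\eps_k=\frac{t_k}{n\theta_k}=\sigma_k,\qquad
\sum_{k\ge1}\sigma_k=\sigma_0\sum_{k\ge1}2^{-k}\sqrt{k+1}\le2\sigma_0 .
\end{equation}
Let $(\Omega_k,\Pi_k,G_k,(\Theta_{f,k})_f)$ be the $k$th cover, and abbreviate $G_k(\omega_k,x)$ to $G_k(x)$.

\emph{Step 1: a sequence of decisions.} Let $l_k=4a_k=2^{-k-1}\delta$. For $z=(x,y)$ define
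\begin{equation}\label{eq:rule}
\chi_k(z):=\begin{cases}1,&yG_k(x)\le l_k,\\0,&yG_k(x)>\delta-l_k,\\\chi_{k-1}(z),&\text{otherwise.}\end{cases}
\end{equation}
Since $l_0=\delta/2$, the third case does not occur for $k=0$. The function $\chi_k$ is determined by $(\omega_0,\dots,\omega_k)$ and does not depend on $f$. For $f\in\calF$, let $\bbE_f$ denote expectation over independent $\omega_k\sim\Theta_{f,k}$, and let $h_k(z)=\bbE_f\chi_k(z)$.

Let $k\ge1$. If $\chi_{k-1}(z)=0$ and $\chi_k(z)=1$, then $yG_{k-1}(x)>l_{k-1}$ and $yG_k(x)\le l_k$. If $\chi_{k-1}(z)=1$ and $\chi_k(z)=0$, then $yG_{k-1}(x)\le\delta-l_{k-1}$ and $yG_k(x)>\delta-l_k$. In both cases
\[
|G_k(x)-G_{k-1}(x)|>l_{k-1}-l_k=4a_k>a_k+a_{k-1},
\]
so one of the two approximations of $f(x)$ has failed. Consequently, for every $z$,
\begin{equation}\label{eq:incr}
|h_k(z)-h_{k-1}(z)|\le\bbE_f|\chi_k(z)-\chi_{k-1}(z)|\le\eps_k+\eps_{k-1}=17\eps_k .
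\end{equation}
Thus $h_k$ converges uniformly to a function $h$ with values in $[0,1]$, and $\|h-h_0\|_\infty\le2\rho$. Since $a_k<l_k$, we have $h_k(z)\ge1-\eps_k$ when $yf(x)\le0$, and $h_k(z)\le\eps_k$ when $yf(x)\ge\delta$. In the limit,
\begin{equation}\label{eq:sandwich}
\bone\{yf(x)\le0\}\le h(z)\le\bone\{yf(x)<\delta\}.
\end{equation}

\emph{Step 2: the good event.} For each $k\ge0$ apply Lemma~\ref{lem:conc} with parameters $(\theta_k,t_k)$ and prior $\Pi_0\otimes\dots\otimes\Pi_k$. Take $g_\omega=\chi_0$ for $k=0$ and $g_\omega=\chi_k-\chi_{k-1}$ for $k\ge1$. The measure $\Theta_{f,0}\otimes\dots\otimes\Theta_{f,k}$ has divergence at most $t_0+\dots+t_k\le2t_k$ from the prior. For this measure, the right-hand side in Lemma~\ref{lem:conc} is at most $3\sigma_k$.

For $k\ge1$ we also control the share of the slow chains,
\[
s_k:=\sum_{P\notin\calP_{\theta_k}}\mu_P\le8\theta_k\btau,\qquad \hat s_k:=\frac1n\sum_{P\notin\calP_{\theta_k}}n_P .
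\]
Since $\bbE e^{n\hat s_k}\le e^{(e-1)ns_k}$, we have $\hat s_k\le2s_k+t_k/n$ with probability at least $1-e^{-t_k}$. As $\hat s_k\le1$, this implies $\hat s_k\le2s_k+\sqrt{t_k/n}$. By \eqref{eq:sigma} and $\eps_k\le1\le\btau$, it follows that
\begin{equation}\label{eq:slowshare}
\eps_k(s_k+\hat s_k)\le25\sigma_k .
\end{equation}
None of these events depends on $f$. They all hold with probability at least $1-e^{-T}-2\sum_{k\ge1}e^{-t_k}\ge1-2e^{-T}$. Assume that they do, and fix $f$ with $\tilR(f)\le\rho$.

\emph{Step 3: the increments.} For $k\ge1$, inequality \eqref{eq:incr} gives $\bbE_fV_{\theta_k}(\chi_k-\chi_{k-1})\le17\btau\eps_k$. Hence $\Delta_{\theta_k}(h_k-h_{k-1})\le(8\cdot17+3)\sigma_k$. By \eqref{eq:incr} and \eqref{eq:slowshare}, the chains outside $\calP_{\theta_k}$ contribute at most $17\cdot25\,\sigma_k$ to $(\pi-\hat\pi)(h_k-h_{k-1})$. So this quantity is at most $564\sigma_k$. Summing over $k$ with \eqref{eq:sigma},
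\begin{equation}\label{eq:rem}
(\pi-\hat\pi)(h-h_0)\le1128\,\sigma_0 .
\end{equation}

\emph{Step 4: the first level.} Let $u_P=\min\{1,8\theta_0\tau_P\}$, so that $1-u_P=0$ outside $\calP_{\theta_0}$. Since $\chi_0\ge0$, the event for $k=0$ gives
\begin{equation}\label{eq:first}
\sum_P\mu_P(1-u_P)\pi_Ph_0\le\hat\pi h_0+3\sigma_0 .
\end{equation}
Moreover, $\sum_P\mu_Pu_PR_P(f)\le8\theta_0\btau\tilR(f)\le8\sigma_0$ and $\sum_P\mu_Pu_P\|h-h_0\|_\infty\le16\sigma_0$. Combining these with \eqref{eq:sandwich}, \eqref{eq:first} and \eqref{eq:rem}, we obtain
\begin{align*}
R(f)&\le\sum_P\mu_P(1-u_P)\pi_Ph+8\sigma_0\\
&\le\sum_P\mu_P(1-u_P)\pi_Ph_0+\pi(h-h_0)+24\sigma_0\\
&\le\hat\pi h+(\pi-\hat\pi)(h-h_0)+27\sigma_0\\
&\le\hatR_\delta(f)+1155\,\sigma_0 . \tag*{$\square$}
\end{align*}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We follow the plan of \cite{GKLMN,GKL1,GKL2}: the inputs are uniform on a finite set, the base functions are random, and the bad classifier errs on points that are under-represented in the sample. Two further steps are needed here. The kernels must realize the complexity $D_\delta(\rho)$ for every $m$ and $q$, and the deviations must be those of a heterogeneous pool.

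\subsection{The kernels}

\begin{lemma}\label{lem:kernels}
Let $\delta\in(0,M/48]$ and let $L\ge2$ be an integer. There are an integer $d\ge1$ with $d\log(eL)\asymp D_\delta(1/L)$ and random kernels $K_1,\dots,K_m$ on $\calX=[dL]$, with $K_j(x,x)=\kappa^2$, such that the following holds. For each $S\subset\calX$ of size $d$, with probability at least $0.99$ some $f\in\calH$ satisfies $f\le0$ on $S$ and $f\ge\delta$ outside $S$.
\end{lemma}

\begin{proof}
Let $k$ be the largest odd integer not exceeding $(M/(48\delta))^2$. Let $u=\lceil512k\log(eL)\rceil$ and $v=M^2\delta^{-2}\log(eL)$, so that $u\asymp k\log(eL)\asymp v$.

If $m<2u$, then $D_\delta(1/L)\asymp v$. Take $d=k$, $K_j(x,x')=\frac{\kappa^2}2(1+\bone\{x=x'\})$ and $\eta_j=m^{-1/q}$ for all $j$. The function $\delta(1-\bone_S)$ has squared $K_\eta$-norm at most $2\delta^2(1+k)/(m^{1/r}\kappa^2)\le B^2$, as required.

Now let $m\ge2u$, and let $\ell$ be the largest integer with $1\le\ell\le r$ and $u\ell2^\ell\le m$. By maximality, $r<\ell+1$ or $m/u<4^{\ell+1}$. Hence $\ell\asymp\min\{r,\log(e+m/v)\}$, and $d:=k\ell$ has the required size. Put $s=u\ell$. For $i\in[s]$ and $j\in[2^\ell]$, draw independent uniform functions $\xi_{ij}:\calX\to\{\pm1\}$ and form the kernels
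\[
K_{ij}(x,x')=\frac{\kappa^2}3\big(1+\bone\{x=x'\}+\xi_{ij}(x)\xi_{ij}(x')\big).
\]
The list $K_1,\dots,K_m$ contains $\lfloor m/(s2^\ell)\rfloor$ copies of each $K_{ij}$. Any remaining places are filled with $K_{11}$ and will receive weight zero.

Given $S$, split it into $\ell$ groups of $k$ points. For each $i$, let $j(i)$ be the first $j$ such that $\xi_{ij}$ has a positive sum on every group, and put $\zeta_i=\xi_{ij(i)}$. If there is no such $j$, put $j(i)=1$ and $\zeta_i=0$. Since $k$ is odd, a suitable $j$ exists with probability $1-(1-2^{-\ell})^{2^\ell}\ge1/2$. A sum of $k$ random signs has expected absolute value at least $\sqrt{k/3}$. By symmetry, the i.i.d.\ functions $\zeta_i$ therefore satisfy
\[
\bbE\zeta_i=a\bone_S\qquad\text{for some }a\in\big[1/(4\sqrt k),\,1\big].
\]
Let $\bar\zeta=s^{-1}\sum_i\zeta_i$ and $g=\bar\zeta-a\bone_S$. With $\lambda=1/(16\sqrt k)\le a/4$, let $g'=\operatorname{sgn}(g)(|g|-\lambda)_+$. Hoeffding's inequality gives $\bbP(|g(x)|>\lambda+y)\le2e^{-s(\lambda^2+y^2)/2}$ for $y\ge0$. Integrating, and using $s\lambda^2/2\ge\log(eL)$,
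\[
\bbE\sum_{x\in\calX}g'(x)^2\le dL\cdot\frac4s\,e^{-s\lambda^2/2}\le\frac{4d}s<0.01 .
\]
So $\sum_xg'(x)^2\le1$ with probability at least $0.99$. On this event consider
\[
F:=\tfrac34a+g'-\bar\zeta=\tfrac34a-a\bone_S-(g-g').
\]
Since $|g-g'|\le a/4$, we have $F\le0$ on $S$ and $F\ge a/2$ outside $S$. The three summands $\frac34a$, $g'$ and $-\bar\zeta$ have norm at most one for the three respective summands of the kernel
\[
K'(x,x')=1+\bone\{x=x'\}+\frac1s\sum_{i=1}^s\xi_{ij(i)}(x)\xi_{ij(i)}(x'),
\]
so $\|F\|_{K'}^2\le3$.

The kernels $K_{ij(i)}$, $i\in[s]$, have $s'=s\lfloor m/(s2^\ell)\rfloor\ge2^{-\ell-1}m$ copies in total. Give each copy the weight $(s')^{-1/q}$, and give all other kernels weight zero. Then $K_\eta=(s')^{1/r}\frac{\kappa^2}3K'$, and $(s')^{1/r}\ge m^{1/r}/4$ because $1\le\ell\le r$. Hence $f=MF/6$ has $\|f\|_{K_\eta}\le B$. Finally, $f\le0$ on $S$ and $f\ge M/(48\sqrt k)\ge\delta$ outside $S$.
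\end{proof}

\subsection{The chains}

Let $\calX=[dL]$, let all labels be $+1$, and let every $\pi_P=\nu_P$ be uniform. At each step, chain $P$ tosses a coin. It keeps its state with probability $\lambda_P$ and otherwise \emph{refreshes}, that is, draws a new uniform state. Chains of this kind are also used for the fixed-classifier lower bound in \cite{HabS}. We take $\lambda_P=2^{-1/\tau_P}$ if $\tau_P\ge2$, and $\lambda_P=0$ if $\tau_P=1$. The chain is reversible and $\|\bP^k-\bE_P\|=\lambda_P^k$, so its relaxation time is $\tau_P$.

Let $\calG$ be the $\sigma$-field generated by $J$ and the coins. The refreshes cut the observed part of each chain into \emph{runs}. Given $\calG$, the run lengths $w_1,w_2,\dots$ are fixed and sum to $n$, and the states $\Xi_1,\Xi_2,\dots$ of the runs are i.i.d.\ uniform. For $A\subset\calX$ with $p=|A|/|\calX|$, the deficit of $A$ is
\[
W_A:=np-|\{i:X_i\in A\}|=\sum_lw_l\big(p-\bone\{\Xi_l\in A\}\big).
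\]

\begin{lemma}\label{lem:deficit}
Let $0<p\le1/2$, $t\ge2$ and $n\ge96t\tau_{\max}^2/(p\btau)$, and assume $\tau_P\le\mu_Pn/2$ for all $P$. There is an event in $\calG$ of probability at least $0.45$ on which every $A$ with $|A|=p|\calX|$ satisfies
\[
\bbP\Big(W_A\ge\tfrac1{20}\sqrt{tpn\btau}\ \Big|\ \calG\Big)\ge\tfrac14e^{-2t}.
\]
\end{lemma}

\begin{proof}
Mark $\lfloor n_P/\tau_P\rfloor$ disjoint windows of $\tau_P$ consecutive states in the observed part of chain $P$, and give each the weight $\tau_P^2$. The total weight is at least
\[
\sum_i\tau_{J_i}-\sum_P\tau_P^2\ge\sum_i\tau_{J_i}-n\btau/2 .
\]
The sum $\sum_i\tau_{J_i}$ has mean $n\btau$ and variance at most $n\btau\tau_{\max}$, and $n\btau\ge160\tau_{\max}$ by hypothesis. By Chebyshev's inequality, the total weight is at least $n\btau/4$ with probability at least $0.9$.

Call a window \emph{clean} if it lies within one run. Given $J$, the windows are clean independently, each with probability at least $1/2$. By comparison with fair coins, the clean windows carry at least half of the weight with probability at least $1/2$. So with probability at least $0.45$ they have total weight at least $n\btau/8$. We condition on $\calG$ and assume this event.

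The logarithmic moment generating function of $W_A$ is
\[
\Lambda(\theta)=\sum_l\psi(\theta w_l),\qquad\psi(y)=py+\log(1-p+pe^{-y}).
\]
We have $\psi(0)=\psi'(0)=0$ and $\psi''(y)=p_y(1-p_y)$, where $p_y=pe^{-y}/(1-p+pe^{-y})$. As $p\le1/2$, the function $\psi''$ is positive and decreasing on $[0,\infty)$, and it is at least $p/(2e)$ on $[0,1]$. Hence on $[0,\infty)$ the function $\psi$ is increasing and superadditive and satisfies $\psi(2y)\le4\psi(y)$, and $\psi(y)\ge py^2/12$ on $[0,1]$.

Let $\theta_*=\sqrt{96t/(pn\btau)}\le1/\tau_{\max}$. Each run is at least as long as the clean windows in it together. By superadditivity,
\[
\Lambda(\theta_*)\ge\frac{p\theta_*^2}{12}\cdot\frac{n\btau}8=t .
\]
Choose $\theta\in(0,\theta_*]$ with $\Lambda(\theta)=t$. Then $\Lambda(2\theta)\le4t$, and the Paley--Zygmund inequality gives
\[
\bbP\big(e^{\theta W_A}\ge e^t/2\mid\calG\big)\ge\tfrac14e^{2t-\Lambda(2\theta)}\ge\tfrac14e^{-2t}.
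\]
On this event $W_A\ge t/(2\theta_*)\ge\frac1{20}\sqrt{tpn\btau}$.
\end{proof}

\subsection{Completion of the proof}

Write $W_x=W_{\{x\}}$. Given $\calG$, the events $\{W_x\ge y\}$ and $\{W_{x'}\ge y\}$ are negatively correlated for $x\ne x'$. Indeed, the first is a decreasing function of the random set $I=\{l:\Xi_l=x\}$, and the conditional probability of the second given $I$ is increasing in $I$. Since $I$ has a product law, Harris's inequality applies. The number of points $x$ with $W_x\ge y$ therefore has variance at most its mean. If this mean is at least $8d$, Chebyshev's inequality shows that the number is below $d$ with probability at most $8/49$. Thus
\begin{equation}\label{eq:many}
\bbP(W_x\ge y\mid\calG)\ge\frac8L\ \text{ for all }x
\quad\Longrightarrow\quad
\bbP\big(|\{x:W_x\ge y\}|\ge d\ \big|\ \calG\big)\ge\frac{41}{49}.
\end{equation}

In each of the three cases we select a set $S$ of $d$ points as a function of the data. We draw the kernels of Lemma~\ref{lem:kernels} independently of the data. With conditional probability at least $0.99$, that lemma supplies $f\in\calH$ with
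\[
R(f)=\tilR(f)=\rho,\qquad\calE_\delta(f)=W_S/n .
\]
By averaging, some fixed realization of the kernels achieves at least the overall success probability.

(i) Take $p=1/(dL)$ and $t=\frac12\log(L/32)\ge2$. Then $dt\asymp D_\delta(\rho)$, so Lemma~\ref{lem:deficit} applies if $C$ is large enough, and $\frac14e^{-2t}=8/L$. By \eqref{eq:many}, with probability at least $0.45\cdot\frac{41}{49}$ there is a set $S$ of $d$ points, each with $W_x\ge\frac1{20}\sqrt{tpn\btau}$. For this set $W_S/n\ge\frac1{20}\sqrt{\btau\rho\,dt/n}$. The success probability is at least $0.45\cdot\frac{41}{49}\cdot0.99>\frac13$.

(ii) Fix $S$ in advance, and apply Lemma~\ref{lem:deficit} with $A=S$, $p=\rho$ and $t=\frac12\log\frac1{10\alpha}\ge2$. Here $t\asymp\log(1/\alpha)$. The success probability is at least $0.45\cdot\frac{10\alpha}4\cdot0.99>\alpha$.

(iii) Let $N'=n\sum_P\mu_P/\tau_P$. Since $1-\lambda_P\le1/\tau_P$ and $\mu_Pn/\tau_P\ge2$, the expected number of runs is at most $\sum_P(1+\mu_Pn/\tau_P)\le\frac32N'$. With probability at least $1/2$ there are at most $3N'$ runs. In that case a given point is never visited with conditional probability at least $\exp(-6N'/(dL))$. This is at least $8/L$ if $c$ is small enough, because $dL\log(L/8)\asymp D_\delta(\rho)/\rho$. A point $x$ is unvisited exactly when $W_x\ge n/(dL)$, so \eqref{eq:many} provides a set $S$ of $d$ unvisited points, and then $\hatR_\delta(f)=0$. The success probability is at least $\frac12\cdot\frac{41}{49}\cdot0.99>\frac13$. \qed

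\section{Proof of Lemma~\ref{lem:times}}\label{app:times}

Suppose that $\gamma=(1-\|\bP^k-\bE_P\|^2)/k$ is positive. Then $k\le1/\gamma$ and $\|\bP^{jk}-\bE_P\|^2\le e^{-jk\gamma}$ for all $j\ge1$. So $\tau_P\le k+(\log4)/\gamma\le3/\gamma$, and the first claim follows by optimizing over $k$.

Let $t=t_P(\eps)<\infty$ and $x=1/(1-\eps)\ge1$. Then $\eps\le e^{-1/x}$ and $(\frac{2-\eps}{1-\eps})^2=(1+x)^2\ge1+3x$. The operator $\bP^{jt}-\bE_P$ has norm at most $2\eps^j$ on $L_\infty(\pi_P)$ and at most $2$ on $L_1(\pi_P)$. By Riesz--Thorin interpolation, its norm on $L_2(\pi_P)$ is at most $2\eps^{j/2}$. Taking $j=\lceil x\log16\rceil\le1+3x$ gives $\tau_P\le\tau_{\min,P}$.

Put $d_k=\dtv(\mathrm{law}(Z_{P,k}),\pi_P)\le1$. We have $d_k\le\eps^{\lfloor(k-1)/t\rfloor}\le e^{1-k/(xt)}$, hence $d_k\le\sqrt{d_k}\le2e^{-k/(2xt)}$. Thus $b_P\le2xt$, which gives $b_P\le\tau_{\min,P}$.

Finally, let $\chi=\|d\nu_P/d\pi_P-1\|_2$ and $a=\log_2(2+\chi)\ge1$. By the Cauchy--Schwarz inequality, $d_k\le\frac12\chi\|\bP^{k-1}-\bE_P\|\le\chi2^{-k/\tau_P}$. Hence $d_k\le d_k^{1/a}\le2\cdot2^{-k/(a\tau_P)}$, and $b_P\le a\tau_P/\log2\le3\tau_P\log(2+\chi)$. \qed

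\end{document}
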